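# A Percolation Limit on Field Interpolation in Wireless Sensor Networks without Full Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the compressed sensing scheme of Lindberg, Graell i Amat, and Wymeersch, sensors interpolate a field on a fixed grid, and the sink queries a few of them at random. When the mean degree is bounded, essentially only the giant component of the network contributes. We study how far the interpolation error can then be reduced, for a supercritical planar Poisson network and a Gaussian field whose spectrum fills a disc of radius $f_u$. Let $\xi$ be the percolation correlation length and let $\alpha=1/(2f_u\xi)$. As the noise variance $\sigma^2$ tends to zero, every estimator based on the infinite cluster has mean squared error at least $(\sigma^2)^{\min\{1,\alpha\}+o(1)}$. If that cluster exceeds Landau's density, kriging attains this bound with $\alpha$ replaced by $\gamma\alpha$, where $\gamma\ge 2/\pi$ and $\gamma\to1$ as the oversampling grows. As the mean degree decreases to the percolation threshold, the sensor density needed for error $\sigma^{2+o(1)}$ is asymptotically the one at which $\xi$ equals the Nyquist spacing. It exceeds the density needed for vanishing error by an unbounded factor.

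## I. INTRODUCTION

A wireless sensor network (WSN) can save bandwidth by processing its measurements before it contacts the sink. Lindberg, Graell i Amat, and Wymeersch [1] let the sensors interpolate the field on a known grid, compress the interpolated values, and spread the result by consensus. The sink then needs only a few queries and no sensor positions. With enough consensus iterations, the accuracy is governed by the interpolation error. For the nearest neighbor rule analyzed in [1], this error does not vanish with the noise, and the authors expect kriging to do better.

The model in [1] places two conditions on the sensor density $\rho$ and the radio range $R$. These are a sampling condition, $\rho\ge\pi f_u^2$, and a connectivity condition, $\pi\rho R^2\ge4.52$. The second constant lies just above the percolation threshold, which is numerically about $4.512$ [13]. A large network with this mean degree is not connected. We ask what this costs when the interpolator is optimal.

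Three lines of work are relevant. First, sampling theory gives the necessary density $\pi f_u^2$ [2] and studies the stability of independent random samples [3], [4]. Second, the reconstruction error in randomly deployed WSNs is computed in [5]–[7], where undelivered samples, if modeled, enter through a loss probability. Third, continuum percolation describes the connected part of the network [8]–[10]. Its large deviations are of surface order [11], and for planar lattice percolation the sharp constant is given by the Wulff construction [12].

A loss probability cannot capture the effect studied here. Under independent losses, a gap of radius $r$ has probability $e^{-\Theta(r^2)}$. In a percolating network, one thin vacant ring disconnects all the sensors inside it, and this has probability $e^{-\Theta(r)}$. A bandlimited function can grow by a factor $e^{\Theta(r)}$ inside such a gap. The two effects thus compete on the same scale, and their constants decide the error. To our knowledge, this has not been analyzed before.

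For Gaussian fields with a disc spectrum and Poisson networks, we give (i) a lower bound on the error of every estimator that uses the infinite cluster; (ii) an upper bound, valid whenever that cluster exceeds Landau's density, whose noise exponent is within a factor $\pi/2$ of the lower bound; and (iii) the density required for the full noise exponent, asymptotically near the percolation threshold and exactly at large mean degree.

*Notation:* $B_r$ is the closed disc of radius $r$ about the origin, $|A|$ is the area of a planar set, and $A+B_r$ is its $r$-neighborhood. The letter $u$ denotes a unit vector. Positive constants $c,C$ may change from line to line. Throughout, $t=\log(1/\sigma)\to\infty$ and $d=t^{1/5}$, and a *cell* is a square of the grid $d\mathbb Z^2$.

## II. SYSTEM MODEL

As in the proof of [1, Lemma 1], the sensors form a Poisson process $\mathcal X$ of intensity $\rho$ in $\mathbb R^2$. Two sensors are linked if their distance is less than $R$, and connected components are called clusters. We assume that the mean degree $\lambda=\pi\rho R^2$ exceeds the percolation threshold $\lambda_c$. There is then a unique infinite cluster $\mathcal C$ [8]. It is stationary and ergodic with intensity $\theta\rho$, where $\theta=\theta(\lambda)\in(0,1)$.

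The field $S(x)$ is real, stationary and Gaussian, with zero mean and unit variance. Its power spectral density $W(f)$ is continuous and positive for $|f|<f_u$, and zero elsewhere. The sensor at $x_i$ measures $S(x_i)+n_i$, where the $n_i$ are independent $\mathcal N(0,\sigma^2)$ variables. The field, the noise and the positions are independent.

For $\mathcal Y\subset\mathcal X$, let $\mathrm{mse}(\mathcal Y)$ be the minimum mean squared error in estimating $S(0)$, given all positions and the measurements in $\mathcal Y$. We study
$$D(\sigma)=\mathbb E\{\mathrm{mse}(\mathcal C)\}.$$
This is the least error per grid point that the infinite cluster can achieve with unlimited local communication. Remark 7 shows that our lower bounds also hold in large finite networks whose sink queries a vanishing fraction of the sensors at random.

*Goal:* We seek the *noise exponents* $\underline E$ and $\overline E$, defined as the lower and upper limits of $\log D(\sigma)/\log\sigma^2$ as $\sigma\to0$. Exponent one means that the error follows the noise variance, while an error floor gives exponent zero.

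## III. KRIGING AND PERCOLATION

In this section, we collect the standard facts used later.

### A. Kriging Basics

The optimal estimator is simple kriging. It is linear, and unlike in [1] its weights are unconstrained. For real functions $g$ with spectrum in $|f|\le f_u$, let $\|g\|_W^2=\int|\hat g|^2/W$. Then $|g(x)|\le\|g\|_W$, and
$$\mathrm{mse}(\mathcal Y)=\sup\Big\{g(0)^2:\ \|g\|_W^2+\sigma^{-2}\sum_{x\in\mathcal Y}g(x)^2\le1\Big\}.\tag{1}$$
Indeed, the error is the supremum of $(\mathbb E\{\zeta S(0)\})^2$ over unit-variance $\zeta$ orthogonal to the measurements. Write $\zeta=\zeta_0+\sum c_in_i$ with $\zeta_0$ in the closed span of the field, and put $g(x)=\mathbb E\{\zeta_0S(x)\}$. Orthogonality forces $c_i=-g(x_i)/\sigma^2$, which gives (1).

Let $\mathcal B_k$ be the class of real bounded functions on $\mathbb R^2$ whose angular frequencies lie in $B_k$. Each $G\in\mathcal B_k$ extends to an entire function on $\mathbb C^2$. The Poisson inequality for functions of exponential type [19, Ch. 6] states that, for $b>0$,
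$$\log|G(x+ibu)|\le kb+P_b^u\log|G|(x),\qquad P_b^u\varphi(x)=\frac1\pi\int_{\mathbb R}\frac{b\,\varphi(x+ru)}{b^2+r^2}\,dr.\tag{2}$$

### B. Percolation in WSNs

A path is *vacant* if it stays at distance at least $R/2$ from every sensor. No link crosses a vacant path. We use three known results.

- **(F1)** Decreasing events, i.e., events preserved by deleting sensors, are positively correlated [8, Thm. 2.2].
- **(F2)** For $\lambda>\lambda_c$, the probability of a vacant path from the origin to distance $r$ decays exponentially in $r$. At $\lambda=\lambda_c$, the probability of a lengthwise vacant crossing of a $3n\times n$ rectangle is bounded away from zero for $n\ge1$ [9, Thms. 1.1, 1.2].
- **(F3)** For $\lambda$ slightly above $\lambda_c$, the origin is within distance $R/2$ of $\mathcal C$ with probability at least $c(\lambda-\lambda_c)$ [10, Thm. 1]. Hence $\theta\ge c(\lambda-\lambda_c)$.

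Let $p(r)$ be the probability that a vacant path joins two given points at distance $r$. By (F1), $p(r+r')\ge p(r)p(r')$, and clearly $p(r)\ge e^{-\rho(Rr+R^2)}$. Together with (F2), this shows that the *correlation length* $\xi$, defined by
$$1/\xi=-\lim_{r\to\infty}r^{-1}\log p(r),$$
lies in $(0,\infty)$, and that $p(r)\le e^{-r/\xi}$. Emptying two discs of radius $1+R/2$ and using (F1) gives, for all points $a,b$,
$$\Pr\{\text{a vacant path joins }a+B_1\text{ to }b+B_1\}\le Ce^{-|a-b|/\xi}.\tag{3}$$

## IV. HOLES IN THE INFINITE CLUSTER

The *contour* of a finite cluster is the outer boundary of the union of the discs of radius $R/2$ around its sensors. Almost surely, contours are disjoint vacant Jordan curves, each made of finitely many circular arcs. The following lemma shows that, at exponential order, a circular ring is the most likely way to cut off a given area. It is a continuum version of the Wulff bound [12].

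**Lemma 1.**

*(a) As $r\to\infty$, there is a decreasing event of probability at least $e^{-(2\pi/\xi+o(1))r}$ on which every cluster meeting $B_r$ is contained in $B_{2r}$.*

*(b) Fix $K,M,r>0$. Let $U$ be the union of the closed regions enclosed by the contours of those finite clusters that meet $B_{Kt}$ and have diameter at least $d$. Then*
$$\Pr\{|U+B_{Md}|\ge\pi r^2t^2\}\le e^{-(2\pi r/\xi-o(1))t}.$$

*Proof:* See Appendix A. ∎

## V. SPATIAL INTERPOLATION

By (1), we must bound bandlimited functions that are small on $\mathcal C$. We first work in one square, and then pass to the plane.

### A. Regular Squares

The points of $\mathcal C$ are dependent. We therefore prove a statement that holds simultaneously for all sufficiently large subsets of the sensors in a square.

**Lemma 2.** *Fix $\kappa>0$ and $\rho_1>\kappa^2/(4\pi)$. There are $\omega,\eta>0$ and, for every square $Q$ of side $s$, an event "$Q$ is regular" with the following properties. The event depends only on $\mathcal X\cap Q$, and its probability tends to one as $s\to\infty$.*

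*Suppose that $Q$ is regular and $s$ is large. Let $x_0\in Q$, and let $h\ge0$ be an even continuous function on the unit circle with mean at most $\kappa$. Let $F$ be entire on $\mathbb C^2$, with*
$$\log|F(x+ibu)|\le b\,h(u)+\omega\,\frac{|x-x_0|^2+b^2}{s}\quad\text{for all }x\in\mathbb R^2,\ b\ge0,\ u.\tag{4}$$
*If $|F|\le e^{-8\omega s}$ at $\rho_1s^2$ or more sensors in $Q$, then $|F|\le e^{-7\omega s}$ on a subset of $Q$ of area at least $\eta s^2$.*

*Proof:* See Appendix B, which combines a maximal-volume basis with the sample compression argument of learning theory [14]. ∎

### B. Growth Inside Holes

Fix an integer $n_0$ and a set $\mathcal Y\subset\mathcal X$. A cell is *good for $\mathcal Y$* if each of its dyadic subsquares of side $s=2^{-j}d$, $0\le j<n_0$, is regular and contains at least $\rho_1s^2$ points of $\mathcal Y$. Otherwise it is *bad*. The next lemma bounds a function by the area near the bad cells, whatever their arrangement.

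**Lemma 3.** *Fix $0<k<\kappa$, $\rho_1>\kappa^2/(4\pi)$ and $K>0$. There are constants $n_0,M$ such that the following holds for all large $t$ and every $\mathcal Y\subset\mathcal X$. Let $H$ be the $Md$-neighborhood of the bad cells that meet $B_{Kt}$, and write $|H|=\pi r_H^2$. If $G\in\mathcal B_k$ tends to zero at infinity, and $|G|\le1$ both on $\mathcal Y$ and outside $B_{Kt}$, then*
$$\log|G(0)|\le\sqrt t+k\Gamma r_H,\qquad \Gamma=\min\big\{\pi/2,\ (1-k/\kappa)^{-1/2}\big\}.$$

*Proof:* See Appendix C, which adapts the touching argument for nonlocal elliptic operators [15]. ∎

## VI. INTERPOLATION ERROR

### A. Noise Exponent

Define
$$\alpha=\frac1{2f_u\xi},\qquad \beta=\frac{\pi f_u^2}{\theta\rho},\qquad \gamma(\beta)=\max\Big\{\frac2\pi,\ \sqrt{1-\sqrt\beta}\Big\}\quad(\beta<1).$$
Thus $\alpha$ is the Nyquist spacing divided by the correlation length, and $1/\beta$ is the oversampling ratio of the infinite cluster.

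**Theorem 4.** *Consider the model of Section II, with $\rho$, $R$ and $W$ fixed.*

*(a) If $\beta>1$, then $\inf_{\sigma>0}D(\sigma)>0$.*

*(b) For every $\beta$, we have $\overline E\le\min\{1,\alpha\}$.*

*(c) If $\beta<1$, then $\underline E\ge\min\{1,\gamma(\beta)\alpha\}$. Any smaller exponent is achieved by kriging from $\mathcal C\cap B_{K\log(1/\sigma)}$, for a suitable constant $K$.*

*Proof:* See Appendix D. ∎

Part (a) is Landau's dimension count [2], applied to $\mathcal C$. Since $\theta<1$, the density $\rho=\pi f_u^2$ always leaves an error floor. Parts (b) and (c) are the main result. When $\beta<1$ and $\alpha<1$, the error tends to zero, but $D(\sigma)/\sigma^2$ diverges as a power of $1/\sigma$.

### B. Trade-off Analysis

*1) Sensor density and mean degree:* Fix $W$ and $\lambda$, and vary $\rho$. By scaling, $\xi=\xi_1/\sqrt\rho$, where $\xi_1$ depends only on $\lambda$. The error floor disappears at $\rho_0=\pi f_u^2/\theta$. Let $\rho^\star$ be the least number such that $\underline E=1$ for all $\rho>\rho^\star$.

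**Corollary 5.** *For every $\lambda>\lambda_c$,*
$$\max\{\rho_0,\,4f_u^2\xi_1^2\}\le\rho^\star\le\max\{\rho_0,\,\pi^2f_u^2\xi_1^2\},\tag{5}$$
*and $\rho^\star=\rho_0$ for all sufficiently large $\lambda$. As $\lambda\downarrow\lambda_c$,*
$$\rho^\star=(4+o(1))f_u^2\xi_1^2\ge\frac{cf_u^2}{(\lambda-\lambda_c)^2},\qquad\text{whereas}\qquad\rho_0\le\frac{Cf_u^2}{\lambda-\lambda_c}.$$
*If $\lambda\downarrow\lambda_c$ and $\rho$ is adjusted to keep $\alpha$ fixed, then $\underline E$ and $\overline E$ both converge to $\min\{1,\alpha\}$.*

*2) Local and global communication:* The second threshold disappears if the traffic to the sink may grow linearly with the network.

**Corollary 6.** *Suppose that each sensor is queried independently with a fixed probability $q>0$, and that the sink receives the positions and measurements of all queried clusters. Let $\theta_q\rho$ be the intensity of these clusters' sensors. The optimal error is $\sigma^{2+o(1)}$ if $\theta_q\rho>\pi f_u^2$, and is bounded away from zero if $\theta_q\rho<\pi f_u^2$.*

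*Proof of both corollaries:* See Appendix E. ∎

## VII. DISCUSSION

Theorem 4 describes how far the interpolation error of [1, Lemma 1] can be improved. Kriging removes the error floor as soon as $\beta<1$. The sink still needs no positions, since the weights are computed inside the network. However, neither a better interpolator nor more consensus iterations can overcome part (b). Near the percolation threshold, where the connectivity condition of [1] lies, the binding requirement is $\xi\le1/(2f_u)$ rather than Landau's condition.

The results have some limitations. When $\beta<1$ and $\gamma(\beta)\alpha<1$, the exponent is determined only up to the factor $\gamma(\beta)$. For $\beta=1$, we prove only part (b). We do not bound the local communication cost, and routes between nearby sensors may leave the interpolation disc. The lower bounds do not cover a sink that deliberately seeks out disconnected clusters. For non-Gaussian fields with the same spectrum, all statements hold for linear estimators.

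## VIII. CONCLUSION

We bounded the optimal error for interpolating a bandlimited Gaussian field from the infinite cluster of a planar Poisson WSN. The density of the cluster determines the threshold for vanishing error, while its correlation length limits the rate of decay. The bounds on the noise exponent agree in the limit of critical mean degree, where these two requirements separate by an unbounded factor. The exact exponent at a fixed oversampling ratio remains open in the range $\gamma(\beta)\alpha<1$.

## APPENDIX

### A. Proof of Lemma 1

*Part (a).* Given $\epsilon>0$, choose $\ell$ with $p(\ell)>e^{-(1+\epsilon)\ell/\xi}$. Choose $b\ge\ell$ so that this inequality still holds when the path must stay within distance $b$ of its starting point.

Take a regular polygon centered at the origin, with side $\ell$, inradius larger than $r+b$, and $2\pi r/\ell+O(1)$ sides. By (F1), all consecutive vertices are joined by such paths with probability at least $ce^{-2\pi(1+\epsilon)r/\xi}$. For large $r$, these paths form a closed vacant curve in $B_{2r}\setminus B_r$ that winds once around $B_r$. No link crosses this curve. Letting $\epsilon\to0$ proves (a).

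*Part (b).* The set $U$ is a finite disjoint union of closed Jordan domains of diameter at least $d$, and $\partial U$ is vacant. Put $n=t^{0.85}$, $\ell=t^{0.3}$ and $s=t^{0.4}$.

*Step 1: Two negligible events.* If $U\not\subset B_{t^2}$, some contour surrounds a point of $B_{Kt}$ and leaves $B_{t^2}$. It then joins the unit discs around two points $a,b\in\mathbb Z^2$ with $|a|\ge t^2-1$ and $|a-b|\ge\frac12\max\{|a|,|b|\}$. By (3), this has probability at most $e^{-ct^2}$.

If a cell meets $\partial U$, its $d/2$-neighborhood contains a vacant path whose endpoints are $d/2$ apart. By (3), this has probability at most $e^{-d/(3\xi)}$. These local events are independent for cells whose indices agree modulo 3. Hence more than $n$ of them occur in $B_{t^2}$ with probability at most
$$\big(Ct^4e^{-d/(3\xi)}\big)^{n/9}\le e^{-ct^{1.05}}.$$
We may therefore assume that $U\subset B_{t^2}$ and that $\partial U$ is covered by a union $\Sigma$ of at most $n$ closed cells.

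*Step 2: Separated vacant crossings.* Suppose that $|U+B_{Md}|\ge\pi r^2t^2$. Let $Q_z=z+[0,s]^2$ and $\psi(z)=|U\cap Q_z|/s^2$. The $2s$-neighborhood of $\Sigma$ has area $O(ns^2)=o(t^2)$, so $|\{\psi=1\}|\ge(\pi r^2-o(1))t^2$.

The Brunn–Minkowski inequality gives $|A+B_\ell|-|A|\ge2\ell\sqrt{\pi|A|}$ for compact $A$. Apply it to $A=\{\psi\ge a\}$ and integrate over $0<a\le1$ to obtain
$$\int\max_{|v|\le\ell}\big(\psi(z+v)-\psi(z)\big)\,dz\ge(2\pi r-o(1))\,t\ell.$$
By averaging, there are a translate $\mathcal Z$ of $(s+4\ell)\mathbb Z^2$ and vectors $v_z\in B_\ell$ such that
$$s^2\sum_{z\in\mathcal Z}\big(\psi(z+v_z)-\psi(z)\big)\ge(2\pi r-o(1))\,t\ell.$$
Keep only the positive terms. For each of them, $Q_z+B_\ell$ meets $\Sigma$. These sets are at least $2\ell$ apart, so at most $n$ terms remain. Define
$$A_z=\{x\in Q_z:\ x\notin U\cup\Sigma,\ \ x+v_z\in U\setminus\Sigma\}.$$
Since $|\Sigma|\le nd^2=o(t\ell)$, we have $\sum_z|A_z|\ge(2\pi r-o(1))t\ell$.

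Slice $A_z$ by lines orthogonal to $v_z$ with spacing $\ell+R+5$. Choose their offset so that the slices have total length at least $|A_z|/(\ell+R+5)$. Along a line, membership in $A_z$ changes only at the boundary of $Q_z$, of $\Sigma$, or of $\Sigma-v_z$. Each square meets $O(s/\ell)$ lines, and each cell or translated cell meets at most one of these. Altogether, the slices consist of $O(ns/\ell)=O(t^{0.95})$ intervals.

Trim $R+5$ from both ends of each interval, and discard those that are too short. The remaining closed intervals $I$ have total length at least $(2\pi r-o(1))t$. The rectangles $I+[0,1]v_z$ are at mutual distance at least $R+5$. In each rectangle, the side $I$ lies outside $U$ and the side $I+v_z$ lies in the interior of $U$. Thus $\partial U$ separates these two sides, and so it contains a vacant path in the rectangle joining the other two.

*Step 3: Union bound.* Round the vertices of each rectangle and the endpoints of its path to $\mathbb Z^2$. There are $\exp(O(t^{0.95}\log t))=e^{o(t)}$ possible lists of rounded points. For a fixed list, each path lies in the 1-neighborhood of the convex hull of its four rounded vertices. These neighborhoods are more than $R$ apart, so the crossing events are independent. By (3), their joint probability is at most $e^{-(2\pi r/\xi-o(1))t}$. Summing over the lists proves (b).

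### B. Proof of Lemma 2

Center $Q$ at the origin. Choose $\epsilon\in(0,1]$ with $(1+\epsilon)^4\kappa^2/(4\pi)+2\epsilon\le\rho_1$, and set
$$a=\epsilon\kappa/8,\qquad\omega=a\epsilon/32,\qquad T=(1+\epsilon)s.$$
For a set of frequencies $\mathcal F\subset(2\pi/T)\mathbb Z^2\cap B_{\pi\kappa}$, let $\mathcal P_{\mathcal F}$ be the span of the functions $e^{a|x|^2/s+i\nu\cdot x}$, $\nu\in\mathcal F$. There are $e^{O(s^2)}$ such sets.

*Step 1: Approximation.* We show that every $F$ satisfying (4) is within $e^{-8\omega s}$, uniformly on $Q$, of some $P\in\mathcal P_{\mathcal F}$ with $\#\mathcal F\le(\rho_1-\epsilon)s^2$.

Let $m(\nu)=\max_u(\nu\cdot u-h(u))$. Since $h$ is even, $|\nu\cdot u|\le m(\nu)+h(u)$. Averaging over $u$ gives
$$m(\nu)\ge2|\nu|/\pi-\kappa.\tag{6}$$
The convex set $\{m\le\epsilon\kappa\}$ therefore lies in $B_{\pi\kappa}$. Its support function is at most $h+\epsilon\kappa$. By Cauchy's formula, its perimeter is at most $2\pi(1+\epsilon)\kappa$, so its area is at most $\pi(1+\epsilon)^2\kappa^2$. Let $\mathcal F$ consist of its points in $(2\pi/T)\mathbb Z^2$. Then
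$$\#\mathcal F\le(1+\epsilon)^4\kappa^2s^2/(4\pi)+O(s)\le(\rho_1-\epsilon)s^2.$$

Put $F_1(z)=F(z)e^{-a(z_1^2+z_2^2)/s}$. From (4) and $|x-x_0|^2\le2|x|^2+s^2$,
$$\log|F_1(x+ibu)|\le\omega s+bh(u)-(a-2\omega)|x|^2/s+2ab^2/s.\tag{7}$$
Suppose that $m(\nu)>\epsilon\kappa=8a$, and let $u$ attain $m(\nu)$. Shift the contour in $\hat F_1(\nu)=\int F_1(x)e^{-i\nu\cdot x}dx$ by $-2isu$. This gives
$$|\hat F_1(\nu)|\le Cs\,e^{9as-2sm(\nu)}\le Cs\,e^{-3as-sm(\nu)/2}.\tag{8}$$

By Poisson summation,
$$\sum_{j\in\mathbb Z^2}F_1(x+Tj)=T^{-2}\sum_{\nu\in(2\pi/T)\mathbb Z^2}\hat F_1(\nu)e^{i\nu\cdot x}.$$
For $x\in Q$, multiply both sides by $e^{a|x|^2/s}\le e^{as/2}$. The term $j=0$ becomes $F(x)$, and the terms $\nu\in\mathcal F$ define $P(x)$. By (6) and (8), the other frequencies contribute $O(se^{-5as/2})$. For $j\ne0$ we have $|x+Tj|^2\ge|x|^2+\epsilon s^2|j|^2$, so (7) bounds the $j$th term by $e^{2\omega s-16\omega s|j|^2}$. The total error is at most $e^{-8\omega s}$ for large $s$.

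*Step 2: The regular event.* Given their number $N$, the sensors $x_1,\dots,x_N$ in $Q$ are independent and uniform. For an index set $J$, define
$$A(\mathcal F,J)=\Big\{x\in Q:\ |P(x)|\le\sum_{j\in J}|P(x_j)|\ \text{ for all }P\in\mathcal P_{\mathcal F}\Big\}.$$
Call $Q$ regular if $N\le2\rho s^2$ and the following holds for all $\mathcal F$ and $J$: whenever $A(\mathcal F,J)$ contains at least $\epsilon s^2$ sensors with indices outside $J$, its area is at least $\eta s^2$.

The set $A(\mathcal F,J)$ is independent of the sensors outside $J$. Take a union bound over $\mathcal F$, $J$ and the indices of the contained sensors. Given $N\le2\rho s^2$, the failure probability is at most $e^{O(s^2)}4^N\eta^{\epsilon s^2}$. This tends to zero for a sufficiently small constant $\eta$.

*Step 3: Conclusion.* Consider the sensors at which $|F|\le e^{-8\omega s}$, and their evaluation functionals on $\mathcal P_{\mathcal F}$. Among these functionals, choose a basis $J$ of their span whose determinant has maximal modulus. By Cramer's rule, each of the others is a combination of the basis with coefficients of modulus at most one. The corresponding sensors lie in $A(\mathcal F,J)$, and there are at least $\rho_1s^2-\#\mathcal F\ge\epsilon s^2$ of them. Hence $|A(\mathcal F,J)|\ge\eta s^2$. On this set,
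$$|F|\le(2\,\#\mathcal F+1)e^{-8\omega s}\le e^{-7\omega s}.$$

### C. Proof of Lemma 3

Take $\omega,\eta$ from Lemma 2, and fix $n_0>10\kappa/(\omega\eta)$.

*Step 1: Barriers.* Define
$$\Lambda_u\varphi(x)=\frac1\pi\int_0^\infty\frac{2\varphi(x)-\varphi(x+ru)-\varphi(x-ru)}{r^2}\,dr,$$
and let $\Lambda$ be the mean of $\Lambda_u$ over $u$. These operators have Fourier symbols $|\nu\cdot u|$ and $2|\nu|/\pi$, so $1/(4|x|)$ is a fundamental solution of $\Lambda$.

Let $\psi$ be a smooth probability density supported in $B_1$, and let $\Phi=\psi*\frac1{4|x|}$. Its derivatives of order $j$ are $O((1+|x|)^{-1-j})$, so $\nabla^2\Phi\in L^1$. The second difference of $\nabla\Phi$ with step $ru$ has $L^1$ norm $O(\min\{r^2,\log(2+r)\})$; for large $r$, split the integral at $|x|=2r$. Hence $\|\Lambda_u\nabla\Phi\|_1$ is bounded uniformly in $u$.

Call a measurable function $\chi$ *admissible* if it is supported in $B_{2Kt}$, takes values in $[k-\kappa,\kappa]$, and is at least $k$ on $H$. With $\ell=Md$ and $\psi_\ell(x)=\ell^{-2}\psi(x/\ell)$, put
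$$\varphi=\chi*\psi_\ell*\frac1{4|x|}.$$
Then $\varphi$ is smooth and tends to zero at infinity, $\Lambda\varphi=\chi*\psi_\ell$, and $\|\nabla\varphi\|_\infty=O(\log t)$. By scaling, we can fix $M$ so large that
$$\|\nabla^2\varphi\|_\infty\le\omega/d,\qquad\|\nabla\Lambda_u\varphi\|_\infty\le\omega/d.\tag{9}$$
Subtracting the integral kernels also gives
$$|P_b^u\varphi-\varphi+b\Lambda_u\varphi|\le\tfrac12b^2\|\nabla^2\varphi\|_\infty.\tag{10}$$

*Step 2: Comparison.* We claim that, for every admissible $\chi$,
$$\log|G|\le\varphi-\inf\varphi+t^{1/3}\quad\text{on }\mathbb R^2.\tag{11}$$
Suppose not. Since $G\to0$ at infinity, $\log|G|-\varphi$ attains its maximum at some $x_0$, and $\log|G(x_0)|>t^{1/3}$. In particular, $x_0\in B_{Kt}$. Set
$$\Delta(x)=\varphi(x)-\varphi(x_0)-\log|G(x)/G(x_0)|\ge0,\qquad h(u)=k-\Lambda_u\varphi(x_0).$$
Since $G$ is real on $\mathbb R^2$, we have $\log|G(x_0+ibu)|=\log|G(x_0)|+O(b^2)$. Apply (2) at $x_0$, divide by $b$, and let $b\downarrow0$. By (10) and monotone convergence,
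$$\frac1\pi\int_{\mathbb R}\frac{\Delta(x_0+ru)}{r^2}\,dr\le h(u).$$
Thus $h\ge0$. Writing $\bar h$ for its mean and averaging over $u$, we get
$$0<\frac1{\pi^2}\int\frac{\Delta(x)}{|x-x_0|^3}\,dx\le\bar h=k-\chi*\psi_\ell(x_0)\le\kappa.\tag{12}$$
If $x_0$ were in a bad cell, then $x_0+B_\ell\subset H$ and $\chi*\psi_\ell(x_0)\ge k$, contradicting (12). So its cell is good.

Let $Q_j\ni x_0$ be a dyadic subsquare of this cell, of side $s_j=2^{-j}d$, for $0\le j<n_0$. Define
$$F(z)=e^{-\nabla\varphi(x_0)\cdot(z-x_0)}\,G(z)/G(x_0).$$
By (2), (9), (10) and $\Delta\ge0$, the function $F$ satisfies (4) with $s=d$, and hence with each $s_j$. At the points of $\mathcal Y$ in the cell,
$$\log|F|\le-t^{1/3}+O(d\log t)\le-8\omega d.$$
Lemma 2 gives sets $A_j\subset Q_j$ with $|A_j|\ge\eta s_j^2$ on which $\log|F|\le-7\omega s_j$. By (9), $\Delta\ge6\omega s_j$ on $A_j$. As the scales are dyadic, $\Delta\ge3\omega\sum_js_j\mathbf 1_{A_j}$. Moreover, $|x-x_0|\le\sqrt2s_j$ on $A_j$. Therefore
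$$\frac1{\pi^2}\int\frac{\Delta(x)}{|x-x_0|^3}\,dx\ge\frac{3\omega\eta n_0}{2^{3/2}\pi^2}>\kappa.$$
This contradicts (12) and proves (11).

*Step 3: The factor $\pi/2$.* Take $\chi=k\mathbf 1_H$. Among sets of area $\pi r_H^2$, the integral of $1/|x|$ is largest for $B_{r_H}$, where it equals $2\pi r_H$. Thus $0\le\varphi\le\pi kr_H/2$, and (11) gives the first bound.

*Step 4: The factor $(1-k/\kappa)^{-1/2}$.* Let $\Omega=\{\log|G|>\sqrt t\}\subset B_{Kt}$, and take $\chi=\kappa\mathbf 1_H-(\kappa-k)\mathbf 1_\Omega$.

Suppose that $\int\chi<0$. Then $\varphi$ is negative far from the origin, so it attains a negative minimum at some $x_1$. There $\chi*\psi_\ell(x_1)=\Lambda\varphi(x_1)<0$, so some $x_2\in\Omega$ lies within distance $\ell$ of $x_1$. By (9), $\varphi(x_2)-\varphi(x_1)=O(d)$. Now (11) gives $\log|G(x_2)|<\sqrt t$, a contradiction. Hence $|\Omega|\le|H|/(1-k/\kappa)$.

A line through the origin with uniformly random direction meets $\Omega$ in mean length $\pi^{-1}\int_\Omega dx/|x|$. So for some $u$, the set $O=\{r\in\mathbb R:ru\in\Omega\}$ has length
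$$l\le2r_H(1-k/\kappa)^{-1/2}.$$
It remains to show that $g(z)=e^{-\sqrt t}G(zu)$ satisfies $\log|g(0)|\le kl/2$. This is a Remez inequality, whose sharp periodic form is proved in [16]. We give a direct argument, assuming $0\in O$, as otherwise $|g(0)|\le1$.

By analyticity, $O$ is a finite union of bounded open intervals. For $\operatorname{Im}z>0$, let
$$\Pi(z)=\exp\Big(\frac12\int_O\frac{dr}{r-z}\Big),\qquad\Psi=\frac1{\Pi^{-1}-\Pi}.$$
Since $0<\arg\Pi<\pi/2$, we have $\operatorname{Im}\Psi>0$. At infinity, $\Psi(z)=z/l+O(1)$. On $O$, we have $\Pi=i|\Pi|$, so $\Psi$ is purely imaginary and $\operatorname{Im}\Psi\le1/2$.

By Schwarz reflection, $kl\operatorname{Im}\Psi$ extends symmetrically to a positive harmonic function $V$ on $(\mathbb C\setminus\mathbb R)\cup O$. There, $\log|g|-V$ is subharmonic and bounded above, and its upper limit at each finite boundary point is at most zero. The extended maximum principle gives $\log|g(0)|\le V(0)\le kl/2$.

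### D. Proof of Theorem 4

*Part (a).* Let $Q$ be a square of side $T$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the covariance operator of $S$ on $L^2(Q)$, with orthonormal eigenbasis $\phi_j$. Then $\mu_j=\int W|\hat\phi_j|^2$, and Parseval's identity gives $\sum_j|\hat\phi_j(f)|^2=T^2$.

Given the positions, an estimate that is linear in $N$ measurements lies in a fixed subspace of $L^2(Q)$ of dimension at most $N$. For every $a>0$, its integrated error is therefore at least
$$\sum_{j>N}\mu_j\ \ge\ \sum_j\min\{\mu_j,a\}-aN\ \ge\ T^2\!\int\min\{W,a\}-aN,\tag{13}$$
where the last step is Jensen's inequality. Apply (13) to kriging at each $x\in Q$ from $\mathcal C\cap(x+B_b)$, for which $\mathbb E\{N\}\le\theta\rho(T+2b)^2$. Letting $T\to\infty$ and then $b\to\infty$ yields
$$D(\sigma)\ge\int\min\{W,a\}-a\theta\rho.$$
As $a\downarrow0$, the integral divided by $a$ tends to $\pi f_u^2>\theta\rho$. The bound is thus positive for small $a$.

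*Part (b).* We use the ideal Chebyshev pattern of antenna theory [17]. Fix $k<2\pi f_u$, and a Schwartz function $w\in\mathcal B_{(2\pi f_u-k)/2}$ with $w(0)=1$. Let
$$g(x)=w(x)\cos\big(k\sqrt{|x|^2-r^2}\big).$$
For a complex vector $Z$, we have $|\operatorname{Im}\sqrt{Z\cdot Z}|\le|\operatorname{Im}Z|$. Taking $Z=(z_1,z_2,ir)$ shows that the entire extension of the cosine factor is bounded by $e^{kr+k|\operatorname{Im}z|}$. By the Paley–Wiener theorem, this factor belongs to $\mathcal B_k$.

The spectrum of $g$ therefore lies in a compact set on which $W$ is bounded below, and $\|g\|_W\le C\cosh(kr)$. Moreover, $g(0)=\cosh(kr)$, and $|g|\le|w|$ outside $B_r$.

The event $\sum_{x\in\mathcal X}w(x)^2\le2\rho\|w\|_2^2$ is decreasing and has probability at least $1/2$. If it occurs and $\mathcal C\cap B_r$ is empty, then (1) gives
$$\mathrm{mse}(\mathcal C)\ge\frac{c\cosh^2(kr)}{\cosh^2(kr)+\sigma^{-2}}.$$
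Taking $r=0$ gives $D(\sigma)\ge c\sigma^2$ for $\sigma\le1$. Next, take $\cosh(kr)=1/\sigma$, so that $r=t/k+O(1)$. Lemma 1(a) and (F1) give
$$D(\sigma)\ge\sigma^{2\pi/(k\xi)+o(1)}.$$
Letting $k\uparrow2\pi f_u$ proves (b).

*Part (c).* Choose $2\pi f_u<k<\kappa$ and $\kappa^2/(4\pi)<\rho_1<\theta\rho$. Take a Schwartz function $w\in\mathcal B_{k-2\pi f_u}$ with $w(0)=\max|w|=1$. Choose $K$ such that $|w|\le1/e$ outside $B_{K/2}$.

If $g$ satisfies the constraint in (1) for $\mathcal C\cap B_{Kt}$, then $|g|\le1$ everywhere and $|g|\le\sigma$ on that set. Hence
$$G(x)=\sigma^{-1}g(x)\,w(x/\lceil t\rceil)^{\lceil t\rceil}$$
satisfies the assumptions of Lemma 3 with $\mathcal Y=\mathcal C$. Consequently,
$$\mathrm{mse}(\mathcal C\cap B_{Kt})\le\min\big\{1,\ e^{-2t+2\sqrt t+2k\Gamma r_H}\big\}.\tag{14}$$

We now bound the tail of $r_H$. Let $\mathcal C'\supset\mathcal C$ be the set of sensors that are connected to some sensor at distance at least $d$. Call a cell *defective* if it is bad for $\mathcal C'$. By Lemma 2 and the ergodic theorem for $\mathcal C$, this has probability $q_t\to0$.

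Whether a cell is defective depends only on the sensors within distance $d+R$ of it. These events are therefore independent for cells whose indices agree modulo 5. For fixed $\epsilon>0$ and large $t$, the probability that more than $\epsilon(t/d)^2$ defective cells meet $B_{Kt}$ is at most
$$2^{C(t/d)^2}q_t^{\epsilon(t/d)^2/25}\le e^{-t^{8/5}}.\tag{15}$$

A cell that is bad for $\mathcal C$ but not defective contains a sensor of $\mathcal C'\setminus\mathcal C$. If this cell meets $B_{Kt}$, it meets the set $U$ of Lemma 1(b), defined with $2K$ in place of $K$. Outside the event in (15), we thus have
$$|H|\le|U+B_{(M+2)d}|+(2M+1)^2\epsilon t^2.$$
Since $\epsilon$ is arbitrary, Lemma 1(b) gives
$$\Pr\{r_H\ge rt\}\le e^{-(2\pi r/\xi-o(1))t}\quad\text{for every fixed }r>0.$$

Split $[0,1/(k\Gamma)]$ into finitely many short intervals for $r_H/t$, and use the bound $1$ in (14) beyond this range. We obtain
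$$\limsup_{t\to\infty}\frac{\log\mathbb E\{\mathrm{mse}(\mathcal C\cap B_{Kt})\}}t\le\max_{0\le r\le1/(k\Gamma)}\Big(-2+2k\Gamma r-\frac{2\pi r}\xi\Big)=-2\min\Big\{1,\frac\pi{k\Gamma\xi}\Big\}.$$
Finally, let $k\downarrow2\pi f_u$ and $\kappa\uparrow\sqrt{4\pi\theta\rho}$. Then $\pi/(k\xi)\to\alpha$ and $1/\Gamma\to\gamma(\beta)$, which proves (c).

*Remark 7 (finite networks).* Restrict the network to a square of side $T$, and query each sensor independently with probability $q_T\to0$. Give the sink all positions and all measurements in the queried clusters. Consider the lower limit, as $T\to\infty$, of its error averaged over the square. This limit also satisfies (a) and (b).

For (a), a sensor whose cluster in $\mathcal X$ has $m<\infty$ members is reached with probability at most $\min\{1,mq_T\}$. By dominated convergence, at most $(\theta\rho+o(1))T^2$ sensors are reached on average, and (13) applies. For (b), fix $\sigma$ and center the construction at any point of the square. The disc of radius $2r$ around that point contains a queried sensor with probability $O(q_T)$. Otherwise, on the event of Lemma 1(a), no measurement from the disc of radius $r$ reaches the sink, and the same test function applies.

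### E. Proofs of Corollaries 5 and 6

*Corollary 5.* Since $\alpha=\sqrt\rho/(2f_u\xi_1)$ and $\gamma\ge2/\pi$, Theorem 4 gives (5). To estimate $\xi_1$, normalize $R=1$, so that $\rho=\lambda/\pi$.

For large $\lambda$, tile the plane by squares of side $1/3$. Every square met by a vacant path is empty. A path spanning distance $r$ yields a chain of at least $\lfloor2r\rfloor$ distinct squares, each touching the previous one. Hence $p(r)\le C(8e^{-\lambda/(9\pi)})^{\lfloor2r\rfloor}$. This gives $\xi=O(1/\lambda)$ and $\xi_1=O(\lambda^{-1/2})$, so both sides of (5) eventually equal $\rho_0$.

Near $\lambda_c$, we use the change-of-measure argument of [18]. Let $n=1/(\lambda-\lambda_c)$. A lengthwise vacant crossing of a $3n\times n$ rectangle depends on a region of area $O(n^2)$. On this region, the likelihood ratio of the critical process to the process at $\lambda$ has second moment $\exp(O((\lambda-\lambda_c)^2n^2))=O(1)$. By (F2) and Cauchy–Schwarz, the crossing probability at $\lambda$ is at least a constant $c_1\in(0,1)$.

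Place $m$ such rectangles in a row, overlapping in squares, and require a vertical vacant crossing of each overlap. By (F1), a vacant path spans distance $2mn$ in this strip with probability at least $c_1^{2m}$. Comparing with (3) and letting $m\to\infty$ gives $\xi\ge n/\log(1/c_1)$. Thus $\xi_1\ge c/(\lambda-\lambda_c)$.

The bound on $\rho_0$ follows from (F3). Combining the two estimates,
$$\beta=\frac\pi{4\alpha^2\theta\xi_1^2}\le\frac{C(\lambda-\lambda_c)}{\alpha^2}.$$
So $\gamma(\beta)\to1$ as $\lambda\downarrow\lambda_c$, uniformly for $\alpha$ bounded away from zero. The remaining statements follow from Theorem 4(b) and (c).

*Corollary 6.* The error floor follows as in Theorem 4(a), and the lower bound $c\sigma^2$ as in Theorem 4(b). For the upper bound, repeat the proof of Theorem 4(c) with $\rho_1<\theta_q\rho$. Let $\mathcal Y$ be the set of sensors within $j$ hops of a queried sensor, where $j$ is fixed and so large that $\mathcal Y$ has intensity above $\rho_1$. Being bad for $\mathcal Y$ is a local event whose probability tends to zero, so (15) applies to all bad cells. Hence $\Pr\{r_H\ge rt\}\le e^{-t^{8/5}}$ for every fixed $r>0$ and large $t$. The bound (14), with $\mathcal Y$ in place of $\mathcal C$, then gives error $\sigma^{2-o(1)}$.

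## REFERENCES

Theorem numbers in [9] and [10] refer to the arXiv versions.

[1] C. Lindberg, A. Graell i Amat, and H. Wymeersch, "Compressed sensing in wireless sensor networks without explicit position information," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 3, 2017.

[2] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[3] R. F. Bass and K. Gröchenig, "Random sampling of bandlimited functions," *Israel J. Math.*, vol. 177, 2010.

[4] G. H. Tucci and P. A. Whiting, "Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices," *J. Theoret. Probab.*, vol. 27, 2014.

[5] A. Nordio, C.-F. Chiasserini, and E. Viterbo, "Reconstruction of multidimensional signals from irregular noisy samples," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[6] D. Dardari, A. Conti, C. Buratti, and R. Verdone, "Mathematical evaluation of environmental monitoring estimation error through energy-efficient wireless sensor networks," *IEEE Trans. Mobile Comput.*, vol. 6, 2007.

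[7] J. Matamoros, F. Fabbri, C. Antón-Haro, and D. Dardari, "On the estimation of randomly sampled 2D spatial fields under bandwidth constraints," *IEEE Trans. Wireless Commun.*, vol. 10, 2011.

[8] R. Meester and R. Roy, *Continuum Percolation*. Cambridge Univ. Press, 1996.

[9] D. Ahlberg, V. Tassion, and A. Teixeira, "Sharpness of the phase transition for continuum percolation in $\mathbb R^2$," *Probab. Theory Related Fields*, vol. 172, 2018, arXiv:1605.05926.

[10] H. Duminil-Copin, A. Raoufi, and V. Tassion, "Subcritical phase of $d$-dimensional Poisson–Boolean percolation and its vacant set," *Ann. H. Lebesgue*, vol. 3, 2020, arXiv:1805.00695.

[11] M. D. Penrose and A. Pisztora, "Large deviations for discrete and continuous percolation," *Adv. Appl. Probab.*, vol. 28, 1996.

[12] K. Alexander, J. T. Chayes, and L. Chayes, "The Wulff construction and asymptotics of the finite cluster distribution for two-dimensional Bernoulli percolation," *Comm. Math. Phys.*, vol. 131, 1990.

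[13] S. Mertens and C. Moore, "Continuum percolation thresholds in two dimensions," *Phys. Rev. E*, vol. 86, 2012.

[14] S. Floyd and M. Warmuth, "Sample compression, learnability, and the Vapnik–Chervonenkis dimension," *Mach. Learn.*, vol. 21, 1995.

[15] L. Caffarelli and L. Silvestre, "Regularity theory for fully nonlinear integro-differential equations," *Comm. Pure Appl. Math.*, vol. 62, 2009.

[16] S. Tikhonov and P. Yuditskii, "Sharp Remez inequality," *Constr. Approx.*, vol. 52, 2020.

[17] T. T. Taylor, "Design of circular apertures for narrow beamwidth and low sidelobes," *IRE Trans. Antennas Propag.*, vol. 8, 1960.

[18] J. T. Chayes, L. Chayes, D. S. Fisher, and T. Spencer, "Finite-size scaling and correlation lengths for disordered systems," *Phys. Rev. Lett.*, vol. 57, 1986.

[19] R. P. Boas, *Entire Functions*. Academic Press, 1954.
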